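\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cD{\mathcal{D}}
\newcommand\cL{\mathcal{L}}
\newcommand\cG{\mathcal{G}}
\newcommand\op{\mathrm{op}}
\newcommand\tO{\widetilde O}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Double descent for dependent weak features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belkin, Hsu and Xu computed the expected risk of the least squares/least norm predictor with $n$ samples and $p$ independent Gaussian features. This article shows that their formula holds, with relative error $O(\max\{n,p\}^{-1/2+\delta})$ for every $\delta>0$, for all isotropic distributions with concentrated quadratic forms and bounded marginal densities. These include all isotropic log-concave distributions. The selected features, the omitted features and the noise may all be dependent. The bound is uniform over $|p-n|\ge2$, the whole range in which the formula is finite, so it covers the top of the double descent peak. An example shows that the exponent $1/2$ is optimal.
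\end{abstract}

\section{Introduction}

The ``double descent'' curve of \cite{BHMM19} describes how test error responds to model size: the error peaks when the number of parameters $p$ is near the sample size $n$, and falls once the model can interpolate. Belkin, Hsu and Xu \cite[Theorem~1]{BHX20} found an exact formula for this curve when the least squares/least norm predictor is fit to independent Gaussian features. Their derivation uses three properties of the Gaussian law. The null space of the design is uniformly distributed, the omitted features are independent of the selected ones, and the inverse Gram matrix is inverse-Wishart. All three fail if, for example, the feature vector is uniform on a simplex.

In this article, we show that the formula needs none of these properties. For a broad class of isotropic distributions, it gives the expected risk with relative error $O(\max\{n,p\}^{-1/2+\delta})$, \emph{however close $p$ is to $n$}, provided $|p-n|\ge2$. Near the peak this is not a concentration statement. At $p=n\pm2$ the loss has infinite variance even for Gaussian data, and the usual high-dimensional approximation, which has $|p-n|$ in the denominator in place of $|p-n|-1$, is off by a factor of two. Our bound detects this ``$-1$'' whenever $|p-n|\le n^{1/2-2\delta}$. We also give a model in the class whose relative error has order $n^{-1/2}$.

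The mechanism is that interpolation makes the data more Gaussian. Forcing the fit through one sample projects the other samples onto a random hyperplane, and repeated projections shrink their Hermite coefficients at a rate that we compute. This handles $p>n$. For $p<n$, we force the fit through most of the samples, and then recover the risk of ordinary least squares by extrapolating in the number of samples left free.

\subsection{Related works}

The Gaussian formula for $p<n$ appears in Breiman and Freedman \cite{BF83}. Beyond the Gaussian case, Hastie et al.\ \cite{HMRT22} determine the risk when $p/n$ stays away from one and the features are linear images of independent variables. Cheng and Montanari \cite{CM24} and Misiakiewicz and Saeed \cite{MS24} prove dimension-free multiplicative approximations that allow dependent coordinates. Fan et al.\ \cite{FMPW26} and Ma and Misiakiewicz \cite{MM26} prove local laws for sample covariance matrices under concentration of quadratic forms. These works allow general covariances, which we do not when $p>n$. However, they approximate a random quantity by a deterministic one with high probability. No such approximation holds for the loss when $|p-n|$ is bounded.

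For the expected risk, the closest work is by Mourtada \cite{Mou22}. With independent noise and no omitted features, he shows that the excess risk of least squares is at least $\sigma^2p/(n-p+1)$ for every nondegenerate design. Under small-ball and moment conditions he gives upper bounds that match this when $p=o(n)$. Derezi\'nski, Liang and Mahoney \cite{DLM20} obtain exact expressions after replacing the iid sample by a determinantal one. For nearly square matrices with independent entries, Tao and Vu \cite{TV10} show that the limit law of the smallest singular values is universal. We know of no earlier result that gives the expected risk up to a factor $1+o(1)$ along the whole curve for a general class of dependent features.

Several ideas in our proofs are borrowed. Projecting a few rows onto the orthogonal complement of the others, and subsampling the inverse matrix, come from \cite{TV10}. That marginals on \emph{uniformly} random subspaces are nearly Gaussian goes back to \cite{Sud78,DF84,Kla07}; our subspaces are instead generated by the distribution itself. Averaging a squared Fourier transform over subspaces is Kaufman's method \cite{Kau68}. The extrapolation is Richardson's, as in the higher-order jackknife \cite{SGO71}. Appendix~\ref{app:far} combines Lindeberg's method with Frobenius-norm resolvent estimates of the kind in \cite{LC18}.

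\section{Dependent features model}

The response is $y=x^\top\beta+\sigma\epsilon$, where $x,\beta\in\R^D$ and $\sigma>0$. We observe $n$ iid copies of $(x,y)$ and select a set $T\subseteq[D]$ of $p$ features. With $X_T$ the $n\times p$ design and $\mathbf y$ the vector of responses, the fit is
\[
\hat\beta_T:=X_T^\dagger\mathbf y,\qquad \hat\beta_{T^c}:=0 .
\]
We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm. For a random $V$, we put $\|V\|_{L^r}:=(\E\|V\|^r)^{1/r}$.

Call a random vector $z$ \emph{$L$-regular} if:
\begin{enumerate}
\item[(R1)] $\E zz^\top=I$;
\item[(R2)] $\|z^\top Az-\tr A\|_{L^r}\le Lr^2\|A\|$ for all symmetric $A$ and all $r\ge1$;
\item[(R3)] for every $j$, the orthogonal projection of $z$ onto any $j$-dimensional subspace has a density bounded by $L^j$.
\end{enumerate}
Regularity is preserved by orthogonal projections and by mixtures. It holds for independent standardized sub-Gaussian coordinates with bounded densities \cite{RV13,RV15}.

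It also holds, with an absolute $L$, for every centered isotropic log-concave vector. Indeed, (R3) follows from the slicing theorem \cite{KL25}, which bounds isotropic log-concave densities on $\R^j$ by $C^j$. Such vectors also satisfy a Poincar\'e inequality with an absolute constant \cite{BKL26,BK26}. A standard consequence is $\|f-\E f\|_{L^r}\le Cr\|\nabla f\|_{L^r}$ for $r\ge2$, and applying this to $z^\top Az$ and to $\|Az\|$ gives (R2). These facts are used only to supply examples.

\subsection{Prediction risk}

Let $\varsigma^2:=\|\beta_{T^c}\|^2+\sigma^2$. When $(x,\epsilon)$ is standard normal, Theorem~1 of \cite{BHX20} states that the risk equals
\begin{equation}\label{eq:gauss}
R_{\rm G}:=\begin{cases}
\varsigma^2\,\dfrac{n-1}{n-p-1}&\text{if }p\le n-2,\\[2ex]
\|\beta_T\|^2\Bigl(1-\dfrac np\Bigr)+\varsigma^2\,\dfrac{p-1}{p-n-1}&\text{if }p\ge n+2,
\end{cases}
\end{equation}
and that it is infinite for the remaining $p\ge1$.

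\begin{theorem}\label{thm:main}
Let $(x,\epsilon)$ be $L$-regular, and let $\delta>0$. There is a constant $C$, depending only on $L$ and $\delta$, such that for all $n$, $D$, $\beta$, $\sigma$ and $T$ with $|p-n|\ge2$,
\[
\left|\frac{\E[(y-x^\top\hat\beta)^2]}{R_{\rm G}}-1\right|\le C\max\{n,p\}^{-1/2+\delta}.
\]
If $|p-n|\le1$, $p\ge1$, and the density of $(x,\epsilon)$ is bounded below near the origin, then the risk is infinite.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The last hypothesis holds for all centered log-concave laws. Because the error is multiplicative and uniform in $T$, the theorem passes directly to random feature selection.

\begin{corollary}
If $T$ is a uniformly random $p$-subset of $[D]$, independent of the data, then Theorem~\ref{thm:main} holds with $\|\beta_T\|^2$ and $\|\beta_{T^c}\|^2$ replaced in \eqref{eq:gauss} by $\frac pD\|\beta\|^2$ and $(1-\frac pD)\|\beta\|^2$.
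\end{corollary}
\begin{proof}
Multiply the bound by $R_{\rm G}$, which is affine in these two quantities, and average over $T$.
\end{proof}

Below the threshold, neither isotropy nor a linear model is needed.

\begin{corollary}
Let $(x,y)\in\R^{p+1}$ have any centered log-concave density, and let $R^*:=\min_\beta\E(y-x^\top\beta)^2$. For all $n\ge p+2$, ordinary least squares has expected risk
\[
R^*\,\frac{n-1}{n-p-1}\,\bigl(1+O(n^{-1/2+\delta})\bigr),
\]
where the implied constant depends only on $\delta$.
\end{corollary}
\begin{proof}
Let $\beta^*$ be the minimizer and $\Sigma:=\E xx^\top$. The vector $(\Sigma^{-1/2}x,(y-x^\top\beta^*)/\sqrt{R^*})$ is isotropic and log-concave, and whitening $x$ does not change the least squares predictions.
\end{proof}

\subsection{Marginals on the null space}

Here we state the estimates behind Theorem~\ref{thm:main}. Constants in $\lesssim$ and $O(\cdot)$ depend only on $L$, $\delta$ and the orders of the moments involved. A quantity is \emph{negligible} if it is smaller than every negative power of the large parameter at hand.

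Multiplying each sample by an independent random sign preserves both regularity and $\hat\beta$. So from now on \emph{all laws are symmetric and $L$-regular}. We take $L\ge2$, so that this includes the standard normal law $\gamma$. By (R3), samples are almost surely in general linear position.

\paragraph{Normalized problem.}
Let $z\sim\mu$ in dimension $p+1$, and let $e$ be a unit vector. Regard $e^\top z$ as the response and the projection of $z$ onto $e^\perp$ as the features. From $n$ samples, which form the rows of $Z$, we get a design $X$ and a response vector $u$. Put
\[
b:=e-X^\dagger u,\qquad \cL:=\|b\|^2=1+\|X^\dagger u\|^2,\qquad R_n(\mu,e):=\E\cL .
\]
If $p<n$, then $b$ minimizes $\|Zb\|$ subject to $e^\top b=1$. If $p\ge n$, then $b$ is the shortest vector in $\ker Z$ with $e^\top b=1$, so
\begin{equation}\label{eq:kernel}
\cL=\|P_{\ker Z}\,e\|^{-2},
\end{equation}
where $P$ denotes orthogonal projection. By \eqref{eq:gauss}, $R_n(\gamma)=(\max\{n,p\}-1)/(|p-n|-1)$ for every $e$.

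\begin{lemma}\label{lem:basic}
\emph{(a)} Let $z\in\R^j$ be regular, $v$ a unit vector and $r\ge1$. Then $\|v^\top z\|_{L^r}\lesssim1$ and $\bigl\|\|z\|^2-j\bigr\|_{L^r}\lesssim\sqrt j$. If $j>2r$, then $\bigl\|\|z\|^{-2}\bigr\|_{L^r}\lesssim1/j$.

\emph{(b)} For $t>0$, $\Pr[\|X^\dagger\|_\op\ge2Ln^{3/2}t]\le t^{-(|p-n|+1)}$. If $|p-n|\ge2$, then $\|\cL\|_{L^{5/4}}\lesssim n^4$.
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\paragraph{Distance from the Gaussian.}
Define symmetric tensors $H_m(z)$ by
\[
\exp\bigl(t^\top z-\|t\|^2/2\bigr)=\sum_{m\ge0}\langle H_m(z),t^{\otimes m}\rangle/m!,
\]
and put $h_m=h_m(\mu):=\E H_m(z)$. For $g\sim\gamma$ and symmetric $a$, we have $\E\langle a,H_m(g)\rangle^2=m!\|a\|^2$, and different degrees are orthogonal. For our laws, $h_1=h_2=h_3=0$ and $h_4=\E z^{\otimes4}-\E g^{\otimes4}$.

Let $h[B]$ be the contraction of two indices of a symmetric tensor $h$ with a matrix $B$, and let $\tr h:=h[I]$. For $\mu$ in dimension $j$, define
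\[
\cD(\mu):=\|\tr h_4\|+j^{-1/2}\|h_4\|+\sum_{m=4}^{1000}\min\{1,\|h_m\|\}.
\]
Write $(\mu-\gamma)f:=\int f\,d\mu-\int f\,d\gamma$. Every polynomial $f$ of degree at most $1000$ satisfies
\begin{equation}\label{eq:poly}
|(\mu-\gamma)f|\le\cD(\mu)\bigl(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\gamma)}\bigr).
\end{equation}
This is trivial if $\cD(\mu)\ge1$, and otherwise follows by expanding $f$ in Hermite polynomials. For symmetric $B,B'$ we have $\langle h_4[B],B'\rangle=\operatorname{Cov}(z^\top Bz,z^\top B'z)-2\tr BB'$. With (R2) and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:h4}
\|h_4[B]\|\lesssim\min\{1,\|h_4\|\}\,\|B\|,\qquad\text{and so}\qquad\|h_4[I-vv^\top]\|\lesssim\cD(\mu)\ \text{ for unit }v .
\end{equation}

Now let $z_1,z_2,\dots$ be iid with law $\mu$ on $\R^d$. For $1\le j\le d$, let
\[
E_j:=\{z_1,\dots,z_{d-j}\}^\perp,
\]
let $P_j$ be the projection onto $E_j$, and let $\mu_j$ be the image of $\mu$ under $P_j$. Thus $\mu_j$ is a random regular law in dimension $j$. The next two propositions show that it is nearly Gaussian when $j\ll d$.

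\begin{proposition}\label{prop:decay}
We have $\cD(\mu)\lesssim\sqrt d$, and $\|\cD(\mu_j)\|_{L^2}\lesssim j\,d^{-1/2+\delta}$ for all $1\le j\le d$.
\end{proposition}

\begin{proposition}\label{prop:low}
Let $j,s\le d^{1/100}$. There is a function $\xi$ of $E_j$, with $\|\xi\|_{L^2}\lesssim d^{-3/4}$, such that for every measurable $F\ge0$ on $(E_j)^s$ for which the norms below are finite,
\[
\Bigl|\int F\,d\mu_j^{\otimes s}-\int F\,d\gamma^{\otimes s}\Bigr|\le\xi\cdot\max\bigl\{\|F\|_{L^{5/4}(\mu_j^{\otimes s})},\|F\|_{L^{5/4}(\gamma^{\otimes s})}\bigr\}.
\]
\end{proposition}

The third proposition turns a bound on $\cD$ into a risk estimate when $p$ is well below $n$.

\begin{proposition}\label{prop:far}
There is an absolute constant $C_0$ such that, if $n^\delta\le\omega\le n^{1/100}$ and $n-p\ge\max\{2,n/\omega\}$, then
\[
|R_n(\mu,e)-R_n(\gamma)|\lesssim\omega^{C_0}\,\cD(\mu)/n+n^{-60}.
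\]
\end{proposition}
These are proved in Appendices~\ref{app:decay}, \ref{app:low} and \ref{app:far}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The case $p=0$ is trivial. The vector $z:=(x_T,(x_{T^c}^\top\beta_{T^c}+\sigma\epsilon)/\varsigma)$ is an orthogonal projection of $(x,\epsilon)$, so its law $\mu$ is regular. Let $e$ be the last basis vector. Then $\hat\beta_T-\beta_T=-P_{\ker X}\beta_T+\varsigma X^\dagger u$, and the two terms are orthogonal. By (R1),
\begin{equation}\label{eq:split}
\E[(y-x^\top\hat\beta)^2]=\E\|P_{\ker X}\beta_T\|^2+\varsigma^2R_n(\mu,e).
\end{equation}

The loss $\cL$ is unchanged when $Z$ is multiplied by a positive scalar. So its integral over a ball $\{\|Z\|\le c\}$ is a positive multiple of $R_n(\gamma)$, which is infinite when $|p-n|\le1$. This proves the last assertion of the theorem. For the main assertion, Lemma~\ref{lem:basic}(b) lets us assume that $\max\{n,p\}$ is large.

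\paragraph{Interpolating regime.}
By \eqref{eq:kernel} and \eqref{eq:split}, it suffices to apply the following lemma twice, with $(a,d,j)=(1,p,p-n)$ and with $(a,d,j)=(-1,p+1,p+1-n)$.

\begin{lemma}\label{lem:proj}
Let $v\in\R^d$ be a fixed unit vector, $Y_j:=\|P_jv\|^2$, and $a\in\{1,-1\}$. Let $y_j$ be the value of $\E Y_j^a$ when $\mu=\gamma$. That is, $y_j=j/d$ if $a=1$, and $y_j=(d-2)/(j-2)$ if $a=-1$, in which case we assume $j\ge3$. Then
\[
\E Y_j^a=y_j\bigl(1+O(d^{-1/2+\delta})\bigr).
\]
Moreover, $\|Y_j^a\|_{L^2}\lesssim y_j$ for $j\ge10$.
\end{lemma}

\begin{proof}
We may assume that $d$ is large. Let $j\ge10$ and condition on $E_j$. Let $z\sim\mu_j$ be the projection of the next sample, and $v_j:=P_jv/\|P_jv\|$. Since $Y_{j-1}/Y_j=1-(v_j^\top z)^2/\|z\|^2$, we have
\[
Y_{j-1}^a=Y_j^a(1-aV),\qquad V:=\frac{(v_j^\top z)^2}{z^\top\Pi z},
\]
where $\Pi=I$ if $a=1$, and $\Pi=I-v_jv_j^\top$ if $a=-1$. Put $l:=\tr\Pi\in\{j-1,j\}$ and $\alpha:=z^\top\Pi z/l-1$. Then $\|\alpha\|_{L^r}\lesssim j^{-1/2}$ and $V=(v_j^\top z)^2/l-\alpha V$. Lemma~\ref{lem:basic}(a) gives $\|V\|_{L^2}\lesssim1/j$, and hence $\E V=1/j+O(j^{-3/2})$. Therefore $\E(1-aV)^2=1-2a/j+O(j^{-3/2})$. Multiplying these estimates over the steps proves the $L^2$ bound.

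For the mean, expand further:
\[
V=\frac{(v_j^\top z)^2}{l}\sum_{i=0}^{249}(-\alpha)^i+\alpha^{250}V,
\]
and apply $\mu_j-\gamma$. The term $i=0$ contributes zero. The term $i=1$ contributes $-v_j^\top h_4(\mu_j)[\Pi]v_j/l^2$. The terms $i\ge2$ form a polynomial with $L^2$ norm $O(j^{-2})$ under both laws. The remainder has mean $O(j^{-60})$ under both laws. By \eqref{eq:poly} and \eqref{eq:h4},
\[
|(\mu_j-\gamma)V|\lesssim\cD(\mu_j)/j^2+j^{-60}.
\]
Under $\gamma$, the mean of $1-aV$ is $y_{j-1}/y_j$. So Cauchy--Schwarz, the $L^2$ bound and Proposition~\ref{prop:decay} give
\[
\left|\frac{\E Y_{j-1}^a}{y_{j-1}}-\frac{\E Y_j^a}{y_j}\right|\lesssim\frac{d^{-1/2+\delta/2}}{j}+j^{-60}.
\]
Summing down from $Y_d=y_d=1$ proves the claim for $j\ge J:=\lfloor d^{1/100}\rfloor$.

If $j<J$, condition on $E_J$. Then $F:=(Y_j/Y_J)^a$ is a function of $J-j$ independent samples from $\mu_J$, and its Gaussian mean is $y_j/y_J\ge1/J$. Its $L^{5/4}$ norm is $O(J^4)$ under both laws. This is trivial for $a=1$, and follows from \eqref{eq:kernel} and Lemma~\ref{lem:basic}(b) for $a=-1$. By Proposition~\ref{prop:low} and Cauchy--Schwarz,
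\[
\E Y_j^a/y_j=\E Y_J^a/y_J+O(J^5d^{-3/4}),
\]
and $J^5d^{-3/4}\le d^{-1/2}$.
\end{proof}

\paragraph{Classical regime.}
Let $k:=n+1-p\ge3$, $d:=p+1$ and $\omega:=n^\delta$, where we may assume $\delta\le10^{-5}$. Since $R_n(\gamma)=(n-1)/(k-2)$ and $\delta$ is arbitrary, it suffices to prove that
\begin{equation}\label{eq:goal}
|R_n(\mu,e)-R_n(\gamma)|\lesssim\frac nk\,\omega^{C}n^{-1/2}
\end{equation}
for an absolute $C$. If $k>n/\omega^2$, this follows from Proposition~\ref{prop:far}, applied with $2\omega^2$, and the bound $\cD(\mu)\lesssim\sqrt d$. So assume $k\le n/\omega^2$; in particular $d\ge n/2$.

For $k\le\nu\le n$, let $b_\nu$ minimize $\sum_{i=1}^\nu(z_i^\top b)^2$ subject to
\[
e^\top b=1\qquad\text{and}\qquad z_i^\top b=0\quad(\nu<i\le n).
\]
Let $z_0$ be an independent test point, and put $t_\nu:=z_0^\top b_\nu$ and $r_\nu(\mu):=\E t_\nu^2=\E\|b_\nu\|^2$. Then $r_n(\mu)=R_n(\mu,e)$. Set
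\[
S:=\lceil56/\delta\rceil,\qquad\nu_i:=i\lceil k\omega\rceil\quad(1\le i\le S+1).
\]
All $\nu_i$ are below $n$ when $n$ is large. We first estimate $r_\nu$ at these points and then extrapolate to $\nu=n$.

\begin{description}
\item[Constrained fits.]
Let $\nu=\nu_i$ for some $i$. The samples $z_{\nu+1},\dots,z_n$ have an orthogonal complement of dimension $j:=\nu-k+2\asymp\nu$. Reversing the order of the samples, we call it $E_j$, and we put $Y_j:=\|P_je\|^2$ and $e':=P_je/\|P_je\|$. Then $\sqrt{Y_j}\,b_\nu$ solves the normalized problem in $E_j$ with response direction $e'$ and $\nu$ samples from $\mu_j$. That problem has $j-1$ features, and $\nu-(j-1)=n-p$. Hence
\[
r_\nu(\mu)=\E\bigl[Y_j^{-1}R_\nu(\mu_j,e')\bigr],\qquad r_\nu(\gamma)=\frac{d-2}{j-2}\cdot\frac{\nu-1}{k-2}.
\]
We claim that
\[
\Bigl\|R_\nu(\mu_j,e')-\frac{\nu-1}{k-2}\Bigr\|_{L^2}\lesssim\omega^{C_0+1}n^{-1/2}.
\]
If $\nu\le d^{1/100}$, then Proposition~\ref{prop:low} and Lemma~\ref{lem:basic}(b) bound the left side by $O(\nu^4d^{-3/4})$. Otherwise, Proposition~\ref{prop:far} applies conditionally on $E_j$, with $\nu$ samples and a constant multiple of $\omega$, because $\delta\le10^{-5}$. Proposition~\ref{prop:decay} then gives the claim.

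Combining the claim with Lemma~\ref{lem:proj} and Cauchy--Schwarz yields
\begin{equation}\label{eq:nodes}
|r_{\nu_i}(\mu)-r_{\nu_i}(\gamma)|\lesssim\frac nk\,\omega^{C_0+1}n^{-1/2}.
\end{equation}
The same representation of $b_\nu$, with Lemmas~\ref{lem:basic} and~\ref{lem:proj}, gives
\begin{equation}\label{eq:crude}
\|t_\nu^2\|_{L^{5/4}}\lesssim n^5\qquad\text{for }\nu\in\{\nu_1,\dots,\nu_{S+1},n\}.
\end{equation}

\item[A dual formula.]
Write $z_i=(x_i,u_i)$. The linear relations among $x_0,\dots,x_n$ form a $k$-dimensional subspace of $\R^{n+1}$. Let $W$ be a matrix whose columns are a basis of this subspace, and let $w_0,\dots,w_n\in\R^k$ be its rows. By general position, $G_I:=\sum_{i\in I}w_iw_i^\top$ is invertible whenever $|I|\ge k$. Choose the basis so that $G_{[n]}=nI_k$, and put $\rho:=\sum_{i=0}^nu_iw_i$.

As $b$ ranges over $\{e^\top b=1\}$, the residuals $\zeta_i=z_i^\top b$ range over all solutions of $\sum_{i=0}^n\zeta_iw_i=\rho$. If we fix $\zeta_0=t$ and $\zeta_i=0$ for $i>\nu$, the least possible value of $\sum_{i=1}^\nu\zeta_i^2$ is $(\rho-tw_0)^\top G_{[\nu]}^{-1}(\rho-tw_0)$. Minimizing over $t$ gives
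\begin{equation}\label{eq:dual}
t_\nu=\Psi(G_{[\nu]}/\nu),\qquad\Psi(G):=\frac{w_0^\top G^{-1}\rho}{w_0^\top G^{-1}w_0}.
\end{equation}
So the test residual is a fixed function of a subsample mean.

We need two bounds. First, $K:=\|\rho\|^2/\|w_0\|^2$ satisfies $\E K\lesssim n^5$. To see this, write the relation $(1,-(X^\dagger)^\top x_0)$ as $Wc$. Then $\|w_0\|^{-2}\le\|c\|^2\le\|X^\dagger\|_\op^2\|x_0\|^2/n$. Also $\|\rho\|\le|u_0|\|w_0\|+\sqrt n\|u\|$. Thus $K\le2u_0^2+2\|u\|^2\|x_0\|^2\|X^\dagger\|_\op^2$, and Lemma~\ref{lem:basic} applies.

Second, for $i\in[n]$ and each fixed $r$,
\begin{equation}\label{eq:lev}
\bigl\|\|w_i\|^2\bigr\|_{L^r}\lesssim k .
\end{equation}
Choose $M\gtrsim n/k$ disjoint blocks $B\subseteq[n]\setminus\{i\}$ of size $2k+\lceil2r\rceil$. Let $P_B$ project onto the orthogonal complement in $\R^p$ of $\{x_l:0\le l\le n,\ l\notin B\cup\{i\}\}$. Its rank is $|B|-k+1>k+2r$. Put $v_B:=P_Bx_i/\|P_Bx_i\|^2$ and $v:=M^{-1}\sum_Bv_B$. The identity $\sum_{l=0}^n(x_l^\top v)w_l=0$ reads
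\[
w_i=-\frac1M\sum_B\sum_{l\in B}(x_l^\top v_B)\,w_l,\qquad\text{so}\qquad\|w_i\|^2\le\frac n{M^2}\sum_B\sum_{l\in B}(x_l^\top v_B)^2 .
\]
For $l\in B$, the objects $x_l$, $x_i$ and $P_B$ are independent. By Lemma~\ref{lem:basic}(a), each $(x_l^\top v_B)^2$ has $L^r$ norm $O(1/k)$. This proves \eqref{eq:lev}.

\item[Extrapolation.]
By \eqref{eq:lev}, the event $\cG:=\{\max_{i\in[n]}\|w_i\|^2\le k\sqrt\omega\}$ fails with negligible probability. Fix $\nu\in\{\nu_1,\dots,\nu_{S+1},n\}$. Let $I$ be an independent uniform $\nu$-subset of $[n]$, and put $\Delta:=G_I/\nu-I_k$. By exchangeability and \eqref{eq:dual}, $\Psi(I_k+\Delta)$ has the law of $t_\nu$.

We always have $\|\Delta\|_\op\le n$. The matrix Chernoff bound for sampling without replacement \cite[Theorem~2.2]{Tro11} gives, for $0<t<1$,
\[
\Pr\nolimits_I[\|\Delta\|_\op>t]\le2k\exp\Bigl(-\frac{t^2\nu}{3\max_{i\in[n]}\|w_i\|^2}\Bigr).
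\]
On $\cG$, with $t=\omega^{-1/8}$, this is at most $2k\exp(-\omega^{1/4}/3)$, which is negligible.

For complex $\zeta$ with $|\zeta|\|\Delta\|_\op\le1/4$, the function $\Psi(I_k+\zeta\Delta)^2$ is analytic and bounded by $4K$. Let $\Theta(\Delta)$ be the Taylor polynomial of degree $S$ of $\Psi(I_k+\Delta)^2$. By Cauchy's estimate, its part of degree $l$ is at most $4K(4\|\Delta\|_\op)^l$ in absolute value. So $|\Theta(\Delta)|\lesssim Kn^S$ always, and
\[
|\Psi(I_k+\Delta)^2-\Theta(\Delta)|\lesssim K\omega^{-S/8}\le Kn^{-7}\qquad\text{if }\|\Delta\|_\op\le\omega^{-1/8}.
\]
Using $\E K\lesssim n^5$, and H\"older's inequality with \eqref{eq:crude} on the exceptional events, we obtain
\[
r_\nu(\mu)=\E\bigl[\mathbf 1_\cG\,\E_I\Theta(\Delta)\bigr]+O(n^{-2}).
\]

For fixed data, $\E_I\Theta(\Delta)$ is a polynomial in $1/\nu$ of degree at most $S$. Indeed, a monomial of degree $l$ in the entries of $G_I/\nu$ is $\nu^{-l}$ times a sum over $l$-tuples in $I$. A given tuple with $s\le l$ distinct entries lies in $I$ with probability $\binom\nu s/\binom ns$, which is a polynomial in $\nu$ of degree $s$. Lagrange interpolation therefore gives
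\[
r_n(\mu)=\sum_{i=1}^{S+1}\lambda_i\,r_{\nu_i}(\mu)+O(n^{-2}),\qquad\lambda_i:=\prod_{l\ne i}\frac{\nu_1/n-1/l}{1/i-1/l}=O(1).
\]
The weights do not depend on $\mu$. Subtracting the same identity for $\gamma$ and using \eqref{eq:nodes} proves \eqref{eq:goal}. \qed
\end{description}

\section{Scale mixture model}

We now compute the risk exactly in a model where the size of the features depends slightly on the noise. Let $g\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ be independent. Let $\chi=1$ if $|\epsilon|$ exceeds its median and $\chi=-1$ otherwise, so that $\kappa:=\E[\epsilon^2\chi]\in(0,1)$. For $0<a\le1/2$, take
\[
x:=\sqrt{1+a\chi}\;g,\qquad D=p,\qquad\beta=0,\qquad\sigma=1 .
\]

The vector $z=(x,\epsilon)$ satisfies (R1). Its law is dominated by the sum of two Gaussian laws with covariance at least $I/2$, so (R3) holds with $L=2$. In block notation,
\[
z^\top Az-\tr A=(1+a\chi)(g^\top A_{11}g-\tr A_{11})+2\sqrt{1+a\chi}\,\epsilon A_{21}g+A_{22}(\epsilon^2-1)+a\chi\tr A_{11}.
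\]
Since $|\tr A_{11}|\le\sqrt p\|A\|$, condition (R2) holds with an absolute $L$ whenever $a\le p^{-1/2}$.

Let $p\ge n+2$. Dividing the $i$th interpolation equation by $\sqrt{1+a\chi_i}$ does not change the fit. It leaves a standard Gaussian design $G$ and independent responses with second moment $\E[\epsilon^2/(1+a\chi)]=(1-a\kappa)/(1-a^2)$. Since $\E(GG^\top)^{-1}=I/(p-n-1)$,
\begin{equation}\label{eq:mixture}
\frac{\E[(y-x^\top\hat\beta)^2]}{R_{\rm G}}-1=-\frac n{p-1}\cdot\frac{a(\kappa-a)}{1-a^2}.
\end{equation}
Choosing $a=\kappa/(2\sqrt p)$ proves the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $L,c>0$ such that, whenever $n+2\le p\le2n$, some $L$-regular model satisfies
\[
\left|\frac{\E[(y-x^\top\hat\beta)^2]}{R_{\rm G}}-1\right|\ge c\,p^{-1/2}.
\]
\end{theorem}

So the exponent in Theorem~\ref{thm:main} cannot be improved, either at the peak or at $p=2n$.

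Neither (R2) nor (R3) can simply be dropped. With $a=\kappa/2$, the model above is sub-Gaussian and satisfies (R1) and (R3), but \eqref{eq:mixture} stays away from zero. For (R3), take $x=\sqrt{1-\tau^2}\,s+\tau g$, with $s$ uniform on $\{\pm1\}^p$ and independent Gaussian noise. Then (R1) and (R2) hold uniformly in $\tau$. The first two samples share the same $s$ with probability $2^{-p}$, and $\|\hat\beta\|\ge|y_1-y_2|/\|x_1-x_2\|$. So for $p>n\ge2$ the risk tends to infinity as $\tau\to0$.

\section{Discussion}

The finite-sample curve of \cite{BHX20}, including the height of its peak, is shared by all regular feature distributions. In particular, omitted features act on the expected risk like independent noise even when they are only uncorrelated with the selected ones. The comparison in \cite{BHX20} between random and ``prescient'' selection therefore carries over to dependent features, up to the error in Theorem~\ref{thm:main}.

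Two questions remain. Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor $\max\{n,p\}^\delta$, which we have not removed. Also, for $p>n$ the least norm fit depends on the covariance of the selected features, and our argument uses its isotropy.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) The first two bounds follow from (R2). For the third, let $j_0:=\lfloor2r\rfloor+1$, and choose $M:=\lfloor j/j_0\rfloor$ mutually orthogonal projections $\Pi_i$ of rank $j_0$. By (R3), $\Pr[\|\Pi_iz\|\le t]\le(2Lt)^{j_0}$, so $\|\Pi_iz\|^{-2}$ has $L^r$ norm $O(1)$. The inequality between harmonic and arithmetic means gives $\|z\|^{-2}\le M^{-2}\sum_i\|\Pi_iz\|^{-2}$, which proves the bound.

(b) Put $k:=|p-n|+1$, and suppose $\|X^\dagger\|_\op\ge1/s$. If $p\ge n$, some row lies within distance $\sqrt n\,s$ of the span of the others, which has codimension $k$. This has probability at most $n(2L\sqrt n\,s)^k$.

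If $p<n$, consider the polytope $\{v:\|Xv\|_1\le1\}$. Its largest Euclidean norm is attained at a vertex, and each vertex is orthogonal to at least $p-1$ rows. So the unit normal $v$ to some $p-1$ rows minimizes $\|Xv\|_1$ over the sphere, and satisfies $\|Xv\|_1\le\sqrt n\,s$. For a fixed choice of these rows, the other $k$ rows are independent of $v$. The probability is therefore at most $\binom nk(2L\sqrt n\,s)^k$.

Both bounds are at most $(2Ln^{3/2}s)^k$, which is the tail estimate. If $k\ge3$, it shows that $\|X^\dagger\|_\op^2$ has $L^{4/3}$ norm $O(n^3)$. Since $\|u\|^2$ has $L^{20}$ norm $O(n)$, H\"older's inequality gives the bound on $\cL$. \qed

\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

By \eqref{eq:h4}, $h_4$ acts on symmetric matrices with operator norm $O(1)$. Hence $\|h_4\|\lesssim d$ and $\|\tr h_4\|\lesssim\sqrt d$, so $\cD(\mu)\lesssim\sqrt d$.

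Note that $h_m(\mu_j)=P_j^{\otimes m}h_m(\mu)$. We will show that, for $0<\delta<1$ and all $m\ge4$ and $j\ge1$,
\begin{equation}\label{eq:hermite}
\E\|h_m(\mu_j)\|^2\le\bigl(Cm^7j\,d^{-1/2+\delta}\bigr)^m .
\end{equation}
In this appendix, $C$ depends only on $L$ and $\delta$, and never on $m$. For a symmetric tensor $h$ of order $m$, define
\[
\Phi(h):=\sum_{0\le r\le m/2}\tau^{2r}\|\tr^rh\|^2,\qquad\tau:=\tau_0/m,
\]
where $\tau_0\in(0,1)$ is a small constant chosen below.

\paragraph{Initial size.}
Let $h=h_m(\mu)$ and $g\sim\gamma$. Wick's formula expands $\langle h,g^{\otimes m}\rangle$ as a combination of the orthogonal terms $\langle\tr^rh,H_{m-2r}(g)\rangle$ with positive integer coefficients. So, for independent $z,z'\sim\mu$,
\[
\Phi(h)\le\E\langle h,g^{\otimes m}\rangle^2=\E_{z,z'}\E_g\bigl[\langle H_m(z),g^{\otimes m}\rangle\langle H_m(z'),g^{\otimes m}\rangle\bigr].
\]
With $w:=s^2+t^2$, the inner expectation is $(m!)^2$ times the coefficient of $s^mt^m$ in
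\[
\E_g\,e^{g^\top(sz+tz')-w\|g\|^2/2}
=\exp\left(\frac d2\Bigl(\frac w{1+w}-\log(1+w)\Bigr)+\frac{\|sz+tz'\|^2-dw}{2(1+w)}\right).
\]
Here $\|sz+tz'\|^2$ is extended to complex $s,t$ as a polynomial. Put
\[
U:=\sqrt d+\bigl|\|z\|^2-d\bigr|+\bigl|\|z'\|^2-d\bigr|+2|z^\top z'|.
\]
If $|s|,|t|\le(4U)^{-1/2}$, then $|w|\le1/(2\sqrt d)$, and each of the two terms in the exponent has modulus at most $1/4$. By Cauchy's estimate, the coefficient is at most $2(4U)^m$. Condition (R2) gives $\|U\|_{L^m}\le Cm^2\sqrt d$, where for $z^\top z'$ we first condition on $z'$. Thus
\begin{equation}\label{eq:initial}
\Phi(h_m(\mu))\le(Cm^4\sqrt d)^m .
\end{equation}

\paragraph{One projection.}
Condition on $E_j$ and work inside this space. Let $z\sim\mu_j$ be the next projected sample, and put
\[
\theta:=z/\|z\|,\qquad\Delta:=\theta\theta^\top-I/j,\qquad Q:=I-\theta\theta^\top=(1-1/j)I-\Delta .
\]
If $B$ is symmetric with traceless part $B^\circ$, then
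\[
\langle B,\Delta\rangle=\frac{z^\top B^\circ z}{\|z\|^2}=\frac{z^\top B^\circ z}{j}+\frac{z^\top B^\circ z\,(j-\|z\|^2)}{j\|z\|^2}.
\]
So (R2) and Lemma~\ref{lem:basic}(a) give $\E\langle B,\Delta\rangle^2\le K\|B\|^2/j^2$ and $|\E\langle B,\Delta\rangle|\le K\|B\|j^{-3/2}$, where $K\ge1$ depends only on $L$. (For $j<10$ these bounds are trivial.) Hence, for every symmetric tensor $f$,
\begin{equation}\label{eq:Delta}
\|\Delta\|\le1,\qquad\|\E\Delta\|\le Kj^{-3/2},\qquad\E\|f[\Delta]\|^2\le K\|f\|^2/j^2 .
\end{equation}

Suppose $f$ has order $l$, and let $\Pi_i$ apply $\theta\theta^\top$ to its $i$th index. These projections commute, so Bonferroni's inequality gives
\[
Q^{\otimes l}\preceq I-\sum_i\Pi_i+\sum_{i<i'}\Pi_i\Pi_{i'}.
\]
We have $\E\theta\theta^\top\succeq(1/j-Kj^{-3/2})I$ and $\langle f,\Pi_i\Pi_{i'}f\rangle=\|j^{-1}\tr f+f[\Delta]\|^2$. Therefore
\begin{equation}\label{eq:Q}
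\E\|Q^{\otimes l}f\|^2\le\Bigl(1-\frac lj+\frac{Kl}{j^{3/2}}+\frac{Kl^2}{j^2}\Bigr)\|f\|^2+\frac{l^2}{j^2}\|\tr f\|^2,
\end{equation}
where the last term is absent if $l<2$.

Now take $h=h_m(\mu_j)$ and $h'=Q^{\otimes m}h=h_m(\mu_{j-1})$. A trace of $h'$ contracts two indices of $h$ with $Q$. Thus
\[
\tr^rh'=Q^{\otimes(m-2r)}\sum_{i=0}^r(-1)^i\binom ri\Bigl(1-\frac1j\Bigr)^{r-i}(\tr^{r-i}h)\underbrace{[\Delta]\cdots[\Delta]}_{i\text{ times}}.
\]
Apply Minkowski's inequality to the sum over $i$, in the weighted norm that defines $\E\Phi$. For $i=0$, use \eqref{eq:Q} and $(1-1/j)^{2r}(1-(m-2r)/j)\le e^{-m/j}$. For $i\ge1$, use \eqref{eq:Delta} and $\binom ri\tau^i\le\tau_0^i/i!$. The result is
\[
\sqrt{\E\Phi(h')}\le\left[\Bigl(e^{-m/j}+\frac{Km}{j^{3/2}}+\frac{Km^2}{j^2}+\frac{m^4}{\tau_0^2j^2}\Bigr)^{1/2}+\frac{2\tau_0\sqrt K}{j}\right]\sqrt{\Phi(h)}.
\]
Choose $\tau_0$ small and then $C_1$ large, in terms of $K$ and $\delta$. For $j\ge C_1m^3$, all the error terms are then small multiples of $\delta m/j$, and
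\[
\E\Phi(h')\le e^{-(1-\delta)m/j}\,\Phi(h).
\]
Iterate this from $d$ down to $j':=\max\{j,\lceil C_1m^3\rceil\}$, and use $\|h_m(\mu_j)\|^2\le\Phi(h_m(\mu_{j'}))$. The total factor is at most $(2j'/d)^{(1-\delta)m}$, so \eqref{eq:initial} gives \eqref{eq:hermite}. If $j'>d$, then \eqref{eq:initial} alone gives \eqref{eq:hermite}.

\paragraph{The terms of $\cD$.}
For $4\le m\le1000$, applying \eqref{eq:hermite} with a smaller $\delta$ gives $\|h_m(\mu_j)\|_{L^2}\lesssim d^\delta(j/\sqrt d)^{m/2}$. So $j^{-1/2}\|h_4(\mu_j)\|$ and each $\min\{1,\|h_m(\mu_j)\|\}$ have $L^2$ norm $O(jd^{-1/2+\delta})$.

It remains to bound $\phi_j:=\|\tr h_4(\mu_j)\|_{L^2}/j$. With $m=4$, the formula for $\tr h'$ gives
\[
\frac{\|\tr h'\|}{j-1}\le\Bigl\|\frac{\tr h}j-\frac{h[\Delta]}{j-1}\Bigr\|.
\]
Square this and take expectations, first conditionally on $E_j$. By \eqref{eq:h4} and \eqref{eq:Delta}, the conditional mean of $h[\Delta]$ has norm $O(j^{-3/2}\min\{1,\|h\|\})$, and its conditional second moment is $O(\|h\|^2/j^2)$. The bounds just proved give
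\[
\phi_{j-1}^2\le\phi_j^2+C\phi_j\,j^{-3/2}d^{-1/2+\delta}+Cd^{-2+2\delta}.
\]
Since $\phi_d^2\lesssim1/d$, summing shows that $\phi:=\max_j\phi_j$ satisfies $\phi^2\lesssim\phi\,d^{-1/2+\delta}+d^{-1+2\delta}$. Hence $\phi\lesssim d^{-1/2+\delta}$. \qed

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

The inequality always holds with $\xi=1$, so we may assume that $d$ is large. We first approximate $\mu_j$ by a truncated Hermite series. Set
\[
M:=2\lceil d^{1/25}\rceil,\qquad R:=\sqrt M/8,\qquad J:=\lceil d^{1/50}\rceil .
\]
With $h_m=h_m(\mu_j)$, define a polynomial $\psi$ on $E_j$ and a number $\eta\ge0$ by
\[
\psi:=\sum_{m=0}^M\frac{\langle h_m,H_m\rangle}{m!},\qquad\eta^2:=\sum_{m=4}^M\frac{4^m\|h_m\|^2}{m!}.
\]
The signed measure $\psi\gamma$ has the same moments as $\mu_j$ up to degree $M$. Gaussian hypercontractivity gives $\|\psi-1\|_{L^5(\gamma)}\le\eta$. By \eqref{eq:hermite} with $\delta=0.01$,
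\begin{equation}\label{eq:eta}
\E\eta^2\le\sum_{m=4}^M(Cm^7d^{-0.48})^m\lesssim d^{-1.6},
\end{equation}
where for $m\ge8$ we used $m^7\lesssim d^{0.28}$.

Let $\zeta$ be the $L^1$ distance between the densities of $\mu_j$ and $\psi\gamma$. We show that $\E\zeta$ is negligible. The Fourier transform of $\mu_j$ is the restriction to $E_j$ of the characteristic function $\varphi$ of $\mu$. That of $\psi\gamma$ is
\[
\varphi_0(t)=e^{-\|t\|^2/2}\sum_{m\le M}\mathrm i^m\langle h_m,t^{\otimes m}\rangle/m! .
\]

\paragraph{Low frequencies.}
For unit $v$, the integral of $(v^\top z)^M$ against either $\mu_j$ or $|\psi|\gamma$ is at most $(1+\eta)(2M)^{M/2}$, by moment matching and Cauchy--Schwarz. Taylor's formula then gives, for $t\in E_j$ with $\|t\|\le R$,
\[
|\varphi(t)-\varphi_0(t)|\le2(1+\eta)(2M)^{M/2}R^M/M!\le2(1+\eta)2^{-M}.
\]

\paragraph{High frequencies.}
By Cauchy--Schwarz, $|\varphi_0(t)|\le(1+\eta)e^{-3\|t\|^2/8}$. To control $\varphi$, put
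\[
I_l:=\int_{t\in E_l,\ \|t\|>R}|\varphi(t)|^2\,dt .
\]
Plancherel's theorem and (R3) give $I_J\le(2\pi L)^J$. Let $\tilde z_l:=P_lz_{d-l+1}$, so that $E_{l-1}=E_l\cap\tilde z_l^\perp$. The integrand, extended by zero, is lower semicontinuous. So Fatou's lemma gives
\[
\frac{I_{l-1}}{\|\tilde z_l\|}\le\liminf_{\tau\downarrow0}\frac1{2\tau}\int_{t\in E_l,\ \|t\|>R}|\varphi(t)|^2\,\mathbf 1\{|t^\top\tilde z_l|\le\tau\}\,dt .
\]
Given the earlier samples, the indicator has mean at most $2\tau L/R$, by (R3). By Fatou's lemma again, the conditional mean of $I_{l-1}/\|\tilde z_l\|$ is at most $(L/R)I_l$. The conditional mean of $\|\tilde z_l\|$ is at most $\sqrt J$ for $l\le J$. Iterating both bounds, with $\Lambda:=\prod_{l=j+1}^J\|\tilde z_l\|$, we get
\[
\bigl(\E\sqrt{I_j}\bigr)^2\le\E[I_j/\Lambda]\,\E\Lambda\le(2\pi L)^J\bigl(L\sqrt J/R\bigr)^{J-j}\le e^{-2J}.
\]
The last step holds for large $d$ because $j\le J/2$ and $\sqrt J/R\lesssim d^{-1/100}$.

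By Plancherel's theorem, the $L^2$ distance between the two densities is at most a constant times
\[
(1+\eta)\bigl(R^{j/2}2^{-M}+e^{-R^2/8}\bigr)+\sqrt{I_j},
\]
which has mean $O(e^{-J})$. The ball of radius $d$ in $E_j$ has volume at most $(2d)^j=e^{o(J)}$, so its contribution to $\E\zeta$ is negligible. Outside the ball, $\mu_j$ has negligible mass by Lemma~\ref{lem:basic}(a), and $|\psi|\gamma$ has mass at most $(1+\eta)\gamma(\|z\|>d)^{1/2}$. Thus $\E\zeta$ is negligible.

\paragraph{Products.}
Suppose $s\eta\le1$. Replacing one factor at a time shows that $\mu_j^{\otimes s}$ and $(\psi\gamma)^{\otimes s}$ are at $L^1$ distance at most $3s\zeta$, and that $\|\psi^{\otimes s}-1\|_{L^5(\gamma^{\otimes s})}\le3s\eta$. Normalize $F$ so that the larger of its two $L^{5/4}$ norms is one. Replacing $F$ by $\min\{F,d^4\}$ changes each of its two integrals by at most $1/d$. So H\"older's inequality proves the required bound with
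\[
\xi:=\min\{1,\ 2/d+3sd^4\zeta+3s\eta\}.
\]
If $s\eta>1$, then $\xi=1$ and the bound is trivial. Finally, \eqref{eq:eta} and $\min\{1,t\}^2\le t$ give $\|\xi\|_{L^2}\lesssim sd^{-0.8}\le d^{-3/4}$. \qed

\section{Proof of Proposition~\ref{prop:far}}\label{app:far}

By Lemma~\ref{lem:basic}(b), we may assume that $n$ is large. Write $V=\tO(t)$ if $\|V\|_{L^r}\lesssim\omega^Ct$ for each fixed $r$, where $C$ is absolute.

Fix $\tau\in[0,1]$, and draw $n-1$ rows from the regular law $\mu^\tau:=\tau\mu+(1-\tau)\gamma$. Let $X$ and $b$ be their design and fit, and let $A:=(X^\top X)^{-1}$, extended by $Ae=0$. Adding a row $z$ changes $A$ and $b$ to
\begin{equation}\label{eq:update}
A'=A-qAzz^\top A,\qquad b'=b-q(z^\top b)Az,\qquad q:=\frac1{1+z^\top Az}.
\end{equation}
The risk $R_n(\mu^\tau,e)$ is a polynomial in $\tau$. By symmetry among the rows,
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}R_n(\mu^\tau,e)=\E\bigl[(\mu-\gamma)f\bigr],\qquad f(z):=n\bigl(\|b'\|^2-\|b\|^2\bigr).
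\end{equation}
We bound this derivative uniformly in $\tau$.

\paragraph{Size of $A$.}
We claim that, for each fixed $r$ and even with only $n-2$ rows,
\begin{equation}\label{eq:Aop}
\bigl\|\|A\|_\op\bigr\|_{L^r}\lesssim\omega^4/n .
\end{equation}
Split such a design into a square block $X_1$ and a block $X_2$ with $\nu:=n-2-p\ge n/(2\omega)$ rows. Put
\[
\lambda:=\frac{\nu^2}{2n\omega^2},\qquad M:=\lambda(X_1^\top X_1+\lambda I)^{-1},
\]
and define $M_i$ in the same way with the row $x_i$ of $X_1$ removed. Then $M\preceq M_i\preceq I$. Since $X_1$ is square, the Schur complement formula gives
\[
\tr M=\lambda\tr(X_1X_1^\top+\lambda I)^{-1}=\sum_{i=1}^p\frac\lambda{\lambda+x_i^\top M_ix_i}.
\]
By (R2), outside an event of negligible probability, $x_i^\top M_ix_i\ge\tr M_i-\omega\sqrt{\tr M_i}$ for all $i$. Then either $\tr M\le4\omega^2$ or $(\tr M)^2\le2p\lambda$. In both cases $\tr M\le\nu/\omega$.

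Condition on such an $X_1$. For the rows $x_i$ of $X_2$, the matrices $V_i:=M-M^{1/2}x_ix_i^\top M^{1/2}$ are independent and centered, and $V_i\preceq I$. Also $\|\E V_i^2\|_\op\lesssim\tr M$, by (R2) and Cauchy--Schwarz. The matrix Bernstein inequality \cite[Theorem~1.4]{Tro12} states that
\[
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_iV_i\Bigr)\ge t\Bigr]\le p\exp\Bigl(-\frac{t^2/2}{\|\sum_i\E V_i^2\|_\op+t/3}\Bigr).
\]
At $t=\nu/2$ this is at most $pe^{-c\omega}$, which is negligible. On the complementary event,
\[
X_2^\top X_2\succeq\nu I-\frac\nu2M^{-1}=\frac\nu2\Bigl(I-\frac{X_1^\top X_1}\lambda\Bigr).
\]
Since $2\lambda\le\nu$, it follows that $X_1^\top X_1+X_2^\top X_2\succeq\lambda I$, and $\lambda\ge n/(8\omega^4)$. Lemma~\ref{lem:basic}(b) and Cauchy--Schwarz control the exceptional events. This proves \eqref{eq:Aop}.

Put $A_1:=A$, $A_2:=nA^2$ and $q_0:=1/(1+\tr A)$. For an independent regular $z$, put $\alpha_s:=z^\top A_sz-\tr A_s$. By \eqref{eq:Aop} and (R2),
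\[
\|b\|=\tO(1),\quad\tr A_s=\tO(1),\quad\alpha_s=\tO(n^{-1/2}),\quad|q-q_0|\le|\alpha_1|,\quad\|\alpha_1\|_{L^r}\lesssim n^{-1/4}.
\]

\paragraph{Isotropy of $A_1$ and $A_2$.}
Let $I_0:=I-ee^\top$. We claim that there are numbers $a_s=\tO(1/n)$ such that, for every fixed symmetric $B$,
\begin{equation}\label{eq:iso}
\|\tr B(A_s-a_sI_0)\|_{L^2}\lesssim\omega^Cn^{-3/2}\|B\|\qquad(s=1,2).
\end{equation}
We may assume $B=I_0BI_0$ and $\|B\|=1$. Take $z\sim\mu^\tau$. By \eqref{eq:update},
\begin{align*}
\tr B(A'-A)&=-q\,z^\top ABAz,\\
n\tr B(A'^2-A^2)&=-2q\,z^\top ABA_2z+q^2(z^\top A_2z)(z^\top ABAz).
\end{align*}
Here $z^\top ABA_sz=\tr(ABA_s)+\tO(n^{-2})$ and $\tr(ABA_s)=\tO(n^{-3/2})$. So both increments are $\tO(n^{-3/2})$, and each is within $\tO(n^{-2})$ of a quantity that does not depend on $z$. The same holds with one row fewer. The Efron--Stein inequality therefore gives
\[
\operatorname{Var}(\tr BA_s)\lesssim\omega^Cn^{-3}.
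\]
Taking $B=I_0/\sqrt p$ shows that $\operatorname{Var}(\tr A)\lesssim\omega^Cn^{-2}$. Hence $q$ and $q^2$ have standard deviation $\tO(n^{-1/2})$. Likewise, $z^\top BAz$ and $z^\top ABAz$ have standard deviations $\tO(n^{-1})$ and $\tO(n^{-2})$.

To find the means, sum over all $n$ rows in the identities $I_0=A'\sum_iz_iz_i^\top I_0$ and $A'=\sum_iA'z_iz_i^\top A'$. Using exchangeability, $A'z=qAz$, and Cauchy--Schwarz for the covariances, we get
\begin{align*}
\tr B&=n\,\E[q\,z^\top BAz]=n\,\E[q]\,\E\tr BA_1+\tO(n^{-1/2}),\\
\E\tr BA'&=n\,\E[q^2z^\top ABAz]=\E[q^2]\,\E\tr BA_2+\tO(n^{-3/2}).
\end{align*}
Also $\E\tr BA'=\E\tr BA_1+\tO(n^{-3/2})$, and $\E q\gtrsim\omega^{-4}$ by Jensen's inequality. So \eqref{eq:iso} holds with $a_1:=1/(n\E q)$ and $a_2:=a_1/\E[q^2]$.

Apply \eqref{eq:iso} to each matrix slice of $h_4=h_4(\mu)$, and sum the squares. With \eqref{eq:h4} and $p+1\le n$, this gives
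\begin{equation}\label{eq:h4A}
\|h_4[A_s]\|_{L^2}\lesssim\omega^C\bigl(n^{-3/2}\|h_4\|+n^{-1}\|h_4[I_0]\|\bigr)\lesssim\omega^C\cD(\mu)/n .
\end{equation}

\paragraph{Replacing one row.}
By \eqref{eq:update},
\[
f(z)=-2q\,(z^\top b)(nz^\top Ab)+q^2(z^\top b)^2(\tr A_2+\alpha_2),\qquad
q=q_0\sum_{i=0}^{249}(-q_0\alpha_1)^i+q\,(q_0\alpha_1)^{250}.
\]
Since $0<q,q_0\le1$, dropping the last term of $q$ changes $f$ by $O(n^{-60})$ in mean absolute value, whether $z\sim\mu$ or $z\sim\gamma$. What remains is a polynomial in $z$ of degree at most $1000$. Group its terms by their degree in $(\alpha_1,\alpha_2)$.

The part of degree zero is a quadratic form in $z$, so $\mu-\gamma$ annihilates it.

The part of degree one consists of three terms of the form $(z^\top b)(z^\top c)\alpha_s$, where $c=\tO(1)$ does not depend on $z$. Applying $\mu-\gamma$ to such a term gives $b^\top h_4[A_s]c$. By \eqref{eq:h4A}, its mean absolute value is $O(\omega^C\cD(\mu)/n)$.

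The remaining part is $\tO(1/n)$ under both laws of $z$. Applying \eqref{eq:poly} conditionally on the other rows, it also contributes $O(\omega^C\cD(\mu)/n)$.

Thus the derivative in \eqref{eq:deriv} is $O(\omega^C\cD(\mu)/n+n^{-60})$. Integrating over $\tau\in[0,1]$ completes the proof. \qed

\end{document}
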